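\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ASB}{\mathrm{ASB}}
\newcommand{\MASE}{\mathrm{MASE}}

\title{Stable windows for local additive estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local additive estimator fits an additive model in a moving window and keeps the
fitted value at the center. Its purpose is to reduce the model bias of the global
additive fit. We ask how much it can \emph{increase} that bias when nothing is assumed
about the design. For the rectangular window, the average squared bias can grow by a
factor proportional to the number of local parameters, already for a bilinear regression
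function. Under a mild regularity condition on the tails, we characterize the windows for
which the factor is bounded: the window must be positive everywhere, vary by a bounded
factor over unit distances, and have an integrable Fourier transform. The same three
conditions are necessary and sufficient for universal consistency. Exponential and Student
windows satisfy them in every dimension, while compactly supported and Gaussian windows
never do. The necessity proof shows that additive models in two variables can imitate
every linear local model.
\end{abstract}

\section{Introduction}

Additive models owe their place in multivariate smoothing to the fact that they can be
estimated at univariate rates (Stone 1985; Mammen, Linton and Nielsen 1999). The price is
a bias that persists when the covariates interact. Studer et al.~(2005) reduce this bias
by penalizing the nonadditive part instead of excluding it. Park and Seifert (2010) fit
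the additive model only to the data in a window of width $w$ around the output point, with
a bandwidth $h$ much smaller than $w$. Their analysis of this \emph{local additive
estimator} assumes a smooth positive design density, so that the design is nearly uniform
inside each window.

For classical local smoothers, assumptions on the design can be removed and the shape of
the window hardly matters. Local averages are consistent for every distribution with a
square integrable response (Stone 1977; Devroye and Wagner 1980), and so are local
polynomials with bounded coefficients (Kohler 2002). Richer local fits are known to be
consistent when they are regularized (Hable 2013), attached to a system of regions
(K\"ohler 2023), or averaged over output points (Zakai and Ritov 2009). The window does
matter for the spectrum of a kernel smoother. Cornillon et al.~(2008) relate it to
positive definiteness and show that the uniform and Epanechnikov kernels can enlarge
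residuals. For local polynomials of fixed degree, however, the enlargement is bounded for
all the usual windows.

Local additive fitting differs from these methods. Its local model has of the order of
$w/h$ unrestricted parameters, a number that tends to infinity, and a good fit across the
window no longer implies a good fit at the center. We are therefore led to ask by how much
localization can increase the bias of an additive fit, and which windows prevent this.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in[-1,1]^d$ and
$d\ge2$, and let $r(x)=E[Y\mid X=x]$. Let $V_h$ be the space of sums
$g_1(x_1)+\dots+g_d(x_d)$ of continuous linear splines with knots in $h\Z$. Given a window
$K$, put
\begin{equation}\label{e:def}
\hat g_t\in\arg\min_{g\in V_h}\sum_{l=1}^nK\Big(\frac{X_l-t}{w}\Big)\{Y_l-g(X_l)\}^2,
\qquad \hat r_{ladd}(t)=\hat g_t(t).
\end{equation}
The indicator of $[-1,1]^d$ gives the construction of Park and Seifert, with regression
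splines as the additive estimator. The choice $K\equiv1$ gives the global estimator
$\hat r_{add}$.

We obtain three results. 1) The increase in bias is bounded over all designs exactly when
the estimator is universally consistent, and both properties are equivalent to explicit
conditions on $K$. One of them is integrability of the Fourier transform, so the answer
for a spherical window can change with the dimension. 2) Windows that meet the conditions
satisfy an oracle inequality whose constant depends neither on the design nor on the size
of the local model. 3) With the rectangular window and $r(x)=x_1x_2$, localization can
multiply the average squared bias by a factor of order $w/h$, and this order is sharp.

Section~\ref{sec:main} states the results and proves the theorems. It closes with a
consequence for the choice of smoothing parameters. Section~\ref{sec:ex} classifies the
common windows. The propositions and three lemmas are proved in the Appendix.

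\section{Stability of local additive estimation}\label{sec:main}

\subsection{Preliminaries}

A design is any finite list of points of $[-1,1]^d$, with repetitions allowed, and
$0<h\le w\le1$. All our windows have $K(0)=1$, so (\ref{e:def}) determines
$\hat r_{ladd}(X_i)$ uniquely. Let $H$ and $P$ be the hat matrices of $\hat r_{ladd}$ and
$\hat r_{add}$, and let $\mathbf r=(r(X_i))_i$. We write $\|\cdot\|$ for the Euclidean
norm on $\R^n$ and for its operator norm. Conditionally on the design, the average squared
bias and the mean average squared error are
\[
\ASB[\hat r_{ladd}]=\frac1n\|(I-H)\mathbf r\|^2,\qquad
\MASE=\frac1nE\big[\|H\mathbf Y-\mathbf r\|^2\mid X_1,\dots,X_n\big].
\]
Let $\Lambda(K)$ be the supremum of $\|I-H\|$ over all designs and all $h$ and $w$. Since
$I-H=(I-H)(I-P)$, it is the smallest constant such that, for every $r$ and every design,
\[
\ASB[\hat r_{ladd}]\le\Lambda(K)^2\,\ASB[\hat r_{add}].
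\]
We call $K$ \emph{stable} if $\Lambda(K)<\infty$.

For lower bounds it is convenient to remove the smoothing parameters. A
\emph{configuration} is a finite subset of $\R^d$ with positive masses. On it we fit
\emph{all} additive functions, with $w=1$ and with each window weight multiplied by the
mass of the point. Let $\Lambda_0(K)$ be the supremum over configurations of the norm of
$I-H$ in $L_2$ of the masses. Then
\begin{equation}\label{e:L0}
\Lambda_0(K)\le\Lambda(K).
\end{equation}
To see this, shrink the configuration by a small factor $w$, and take $h$ so small that
distinct values of each coordinate are more than $2h$ apart. Then $V_h$ interpolates every
additive function on it. Rational masses are obtained by repeating points, and $H$ is
continuous in the masses.

We use the following assumptions.
\begin{itemize}
\item[(A.1)] $K\ge0$ is continuous and integrable, $K(0)=1$, and $K(u)$ is a function of
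$|u_1|,\dots,|u_d|$ that is nonincreasing in each of them.
\item[(A.2)] If $K$ has no zeros, then either it is a product of univariate log-concave
kernels, or $\log K$ has bounded continuous partial derivatives of orders $2,\dots,d$
outside a compact set.
\item[(A.3)] $w=w_n\to0$, $h_n/w_n\to0$ and $nw_n^{d-1}h_n\to\infty$.
\end{itemize}
The rectangular window is not continuous and is treated in Section~\ref{sec:rect}. Unless
stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $d$.

Let $A$ be the Wiener algebra, which consists of the functions
$\int e^{i\xi\cdot u}a(\xi)\,d\xi$ with $a\in L_1(\R^d)$. We need the Wiener--L\'evy
theorem (see Reiter and Stegeman 2000) in two forms. Let $f\in A$. If $D$ is compact and
$\Phi$ is analytic near $f(D)$, then $\Phi(f)$ agrees on $D$ with a member of $A$. If
$\Phi$ is analytic near the closure of $f(\R^d)$ and $\Phi(0)=0$, then $\Phi(f)\in A$.

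\subsection{Main result}

\begin{thm}\label{thm:main}
Under (A.1)--(A.3), the following statements are equivalent.
\begin{itemize}
\item[(i)] $K$ is stable.
\item[(ii)] $E[\MASE]\to0$ for every distribution of $(X,Y)$ with $EY^2<\infty$.
\item[(iii)] $K$ satisfies
\[
\text{\rm(a) } K>0,\qquad
\text{\rm(b) } \sup_{|u-v|\le1}\frac{K(u)}{K(v)}<\infty,\qquad
\text{\rm(c) } \int|\hat K(\xi)|\,d\xi<\infty,
\]
where $\hat K$ is the Fourier transform of $K$.
\end{itemize}
If (iii) fails, there is a distribution with $Y=r(X)$ and $EY^2=1$ for which
$\limsup_nE[\MASE]=\infty$. The necessity of (iii) does not require (A.2).
\end{thm}

\begin{proof}
Suppose that (iii) holds. Taking $g=0$ in Theorem~\ref{thm:oracle} below gives (i). To
prove (ii), fix $\eta>0$ and a bounded Lipschitz function $r_0$ on $\R^d$ with
$E(r-r_0)^2(X)\le\eta^2$. By (i),
\[
n^{-1}E\|(I-H)(\mathbf r-\mathbf r_0)\|^2\le\Lambda(K)^2\eta^2.
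\]
Theorem~\ref{thm:oracle}, with the constant $g=r_0(t)$ in the window at $t$, bounds
$n^{-1}\|(I-H)\mathbf r_0\|^2$ by a multiple of $\int K(u)\min(1,w|u|)^2du$, which tends
to zero. Next write $Y-r(X)=\varepsilon^{(1)}+\varepsilon^{(2)}$, where
$\varepsilon^{(1)}$ is bounded and centered given $X$, and
$E(\varepsilon^{(2)})^2\le\eta^2$. The mean square of the smoothed first part is at most a
multiple of $\tr(H'H)/n$, which tends to zero by Lemma~\ref{lem:trace} and (A.3). That of
the second part is at most $\{1+\Lambda(K)\}^2\eta^2$. As $\eta$ is arbitrary, (ii)
follows.

If (iii) fails, Propositions~\ref{prop:tail} and~\ref{prop:fourier} below give
$\Lambda_0(K)=\infty$. Then (i) fails by (\ref{e:L0}), and Lemma~\ref{lem:incons} supplies
the distribution.
\end{proof}

The theorem also holds for prediction at a new point $t$, where (\ref{e:def}) need not
determine the value. Following Vovk (2001), define it by adding the observation $(t,0)$ to
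the sample. With $n-1$ observations, the error at $X_n$ is then
$(H\mathbf Y)_n-H_{nn}Y_n-r(X_n)$. By exchangeability, its root mean square differs from
$(E[\MASE])^{1/2}$ by at most $(EH_{nn}^2Y_n^2)^{1/2}$. This tends to zero, because
$0\le H_{nn}\le1$ and $EH_{nn}\to0$ by Lemma~\ref{lem:trace}.

\subsection{Behavior for stable windows}

The next result bounds the residuals at the centers by the residual sums of squares of the
whole windows. The integral on its right side is the one on which Huang and Chen (2008)
base their analysis of variance for local polynomials. The proof adapts the localization
step in Wiener's lemma, which Bochner and Phillips (1942) carried over to operators.

\begin{thm}\label{thm:oracle}
Assume (A.1), (A.2) and (iii). For every design, all $h$ and $w$, and every $y\in\R^n$,
\[
\|(I-H)y\|^2\le\frac{C}{w^d}\int_{\R^d}\min_{g\in V_h}
\sum_{l=1}^nK\Big(\frac{X_l-t}{w}\Big)\{y_l-g(X_l)\}^2\,dt .
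\]
The inequality holds with the same constant for any linear model in place of $V_h$.
\end{thm}

\begin{proof}
Rescale so that $w=1$. Say that a function on $\R^d\times[-\delta,\delta]^d$ has
\emph{size} at most $q$ if it can be written as
\begin{equation}\label{e:size}
\int a(x,\omega)\,b(\tau,\omega)\,\nu(d\omega),
\end{equation}
where $a$ and $b$ are complex functions bounded by one and $\nu$ is a positive measure of
mass at most $q$. Such bounds add under countable sums and multiply under products.

Let $\psi=\log K$. We first show that the size of $\psi(x+\tau)-\psi(x)$ tends to zero
with $\delta$. If $K$ is a log-concave product, then $\psi=\sum_j\psi_j(u_j)$, and (b)
makes each concave function $\psi_j$ Lipschitz. The increment
$\sum_j\int_0^{\tau_j}\psi_j'(x_j+s)\,ds$ therefore has size $O(\delta)$.

In the other case of (A.2), let $\chi$ be smooth, compactly supported and equal to one
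near the exceptional compact set. By (a), (c) and the Wiener--L\'evy theorem,
$\chi\psi=\int e^{i\xi\cdot u}a_0(\xi)\,d\xi$ with $a_0\in L_1$. Its increment
$\int e^{i\xi\cdot x}(e^{i\xi\cdot\tau}-1)a_0(\xi)\,d\xi$ has size at most
$\int|a_0(\xi)|\min(2,\sqrt d\,\delta|\xi|)\,d\xi$, which tends to zero. The remainder
$\tilde\psi=(1-\chi)\psi$ has bounded derivatives of orders $2,\dots,d$. Its unit
increments are bounded by (b), so its gradient is bounded too. Hence
\[
\tilde\psi(x+\tau)-\tilde\psi(x)=\sum_{\emptyset\ne J\subset\{1,\dots,d\}}
\int_0^{\tau_J}\partial_J\tilde\psi(x+s)\,ds_J
\]
has size $O(\delta)$. Here $\partial_J=\prod_{j\in J}\partial_j$, and $s$ vanishes outside
$J$. Expanding the exponential, we can now fix $\delta$ so that
\[
f(x,\tau)=K(x+\tau)/K(x)-1
\]
has a representation (\ref{e:size}) with mass at most $1/2$. In particular $K\ge1/2$ on
$[-\delta,\delta]^d$.

Fix $t$. Let $\|z\|_t^2=\sum_lK(X_l-t)|z_l|^2$, and let $P_t$ be the orthogonal projection
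on the model for this norm. Let $e(\tau)\in\R^n$ be the residual vector of the fit in the
window centered at $t-\tau$, and put $D(\tau)=\operatorname{diag}f(X_l-t,\tau)$. Since
$y-e(\tau)$ lies in the model, $(I-P_t)e(\tau)=e(0)$. The normal equations read
$P_t\{I+D(\tau)\}e(\tau)=0$. Adding the two identities and using $|f|\le1/2$, we get
\[
e(\tau)=\sum_{k\ge0}\{-P_tD(\tau)\}^ke(0).
\]
Put $D_\omega=\operatorname{diag}a(X_l-t,\omega)$. By (\ref{e:size}), the $k$th term is
bounded coordinatewise by
\[
\int\big|P_tD_{\omega_1}\cdots P_tD_{\omega_k}e(0)\big|\,
\nu(d\omega_1)\cdots\nu(d\omega_k).
\]
This vector does not depend on $\tau$. All the matrices in it are contractions for
$\|\cdot\|_t$, so its norm is at most $2^{-k}\|e(0)\|_t$. Consequently
\[
\sum_lK(X_l-t)\sup_{\tau\in[-\delta,\delta]^d}e_l(\tau)^2\le4\|e(0)\|_t^2 .
\]
If $X_i-t\in[-\delta,\delta]^d$, then $\{(I-H)y\}_i=e_i(t-X_i)$ and $K(X_i-t)\ge1/2$.
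The sum of $\{(I-H)y\}_i^2$ over these $i$ is thus at most $8\|e(0)\|_t^2$. Integration
over $t$ proves the theorem with $C=8(2\delta)^{-d}$.
\end{proof}

\begin{cor}\label{cor:rate}
Assume in addition that $\int|u|^4K(u)\,du<\infty$, that the conditional variance of $Y$
is at most $\sigma^2$, and that $r$ has continuous second derivatives $r''_{j,k}$. Then,
for every design,
\[
\MASE\le C\Big\{h^4\max_j\|r''_{j,j}\|_\infty^2+w^4\max_{j\ne k}\|r''_{j,k}\|_\infty^2
+\frac{\sigma^2}{nw^{d-1}h}\Big\}.
\]
\end{cor}

\begin{proof}
Lemma~\ref{lem:trace} gives the variance term. Given $t$, let $z$ be the nearest point of
$[-1,1]^d$, so that $|x-z|\le|x-t|$ on the cube. The additive function that agrees with
$r$ on the coordinate lines through $z$ differs from $r(x)$ by at most
$C|x-z|^2\max_{j\ne k}\|r''_{j,k}\|_\infty$. Extend its components beyond $[-1,1]$ by their
tangents and interpolate them at the knots. This adds an error of at most
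$Ch^2\max_j\|r''_{j,j}\|_\infty$. Use the resulting $g$ in Theorem~\ref{thm:oracle}.
\end{proof}

The first and last terms have the orders that Park and Seifert (2010) give for smooth
densities. They report $w^8$ for the middle term by exploiting the near uniformity of the
local design, which is not available here.

\subsection{Behavior for general windows}

Conditions (a) and (b) prevent the influence of a group of observations from being
switched on or off by a small shift of the window.

\begin{prop}\label{prop:tail}
Under (A.1), $\Lambda_0(K)<\infty$ implies (a) and (b).
\end{prop}

To obtain (c) we need more freedom in the choice of the local model. Given points
$x_1,\dots,x_M\in\R^d$, not necessarily distinct, and a subspace $V\ne\{0\}$ of $\R^M$,
let $(H_Vy)_a$ be the $a$th coordinate of the least squares fit of $y$ from $V$ with
weights $K(x_l-x_a)$, $l=1,\dots,M$. The next theorem says that no such model behaves
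worse than the additive one.

\begin{thm}\label{thm:univ}
If $K$ is continuous and positive, then
$\Lambda(K)=\Lambda_0(K)=\sup\|I-H_V\|$, where the supremum is over all $M$, all points
and all subspaces $V$.
\end{thm}

\begin{proof}
By (\ref{e:L0}) it is enough to show $\|(I-H_V)y\|\le\Lambda_0(K)\|y\|$. By continuity we
may assume that $V=\{(b_a\cdot\theta)_a:\theta\in\R^k\}$ with nonzero vectors
$b_a\in\Z^k$ that span $\R^k$.

We first replace $V$ by a model of differences on a graph. Let $\beta\ge0$ be a smooth
compactly supported function on $\R^k$ whose integer translates sum to one, and let $U_a$
be the uniform distribution on the segment $[0,b_a]$. Put $\rho=\beta*U_1*\cdots*U_M$, and
let $\rho_a$ be the same convolution with $U_a$ omitted. Then
\begin{equation}\label{e:box}
\sum_{z\in\Z^k}\rho_a(z)=1,\qquad \rho_a(z)-\rho_a(z-b_a)=b_a\cdot\nabla\rho(z).
\end{equation}
The second identity follows from $\rho(z)=\int_0^1\rho_a(z-sb_a)\,ds$. It is the
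differentiation rule for box splines (de Boor et al.~1993).

For each $a$ and each $z\in\Z^k$ with $\rho_a(z)>0$, draw an edge from $z$ to $z+b_a$.
Regard it as an observation with location $x_a$, mass $\rho_a(z)$ and response $y_a$. The
graph is finite. To these observations we fit the model $\gamma(z+b_a)-\gamma(z)$, where
$\gamma$ is any function on the vertices.

Fix a window, with weight $\kappa_a$ at $x_a$. Let $\theta$ and $e_a=y_a-b_a\cdot\theta$
be the coefficient and the residuals of the fit from $V$, so that
$\sum_a\kappa_ae_ab_a=0$. By (\ref{e:box}), for every $\gamma$,
\[
\sum_{a,z}\kappa_a\rho_a(z)e_a\{\gamma(z+b_a)-\gamma(z)\}
=-\sum_z\gamma(z)\,\nabla\rho(z)\cdot\sum_a\kappa_ae_ab_a=0.
\]
Thus the function $z\mapsto\theta\cdot z$ solves the normal equations on the graph, and
each edge of type $a$ has residual $e_a$. This holds for every window, and the edges of
each type have total mass one. The response and the residual at the centers therefore have
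norms $\|y\|$ and $\|(I-H_V)y\|$.

We now realize the graph model by additive functions. Write points as $(u,v)$ with $u\in\R$
and $v\in\R^{d-1}$. Move the locations $(u_s,v_s)$ of the edges $s$ slightly, so that no
two share a first or a second coordinate. This changes the residuals arbitrarily little.
For each vertex $z$ choose a point $(p_z,q_z)$ with new first and second coordinates. If
$s$ runs from $s^-$ to $s^+$, add the auxiliary points
\[
(p_z,q_z),\qquad(u_s,q_{s^+}),\qquad(p_{s^-},v_s)
\]
for all $z$ and $s$, each with response zero and mass $m$. On this configuration the
additive functions are the sums $g_1(u)+g_2(v)$ with arbitrary $g_1$ and $g_2$. Those that
vanish at all auxiliary points take the values $\gamma(s^+)-\gamma(s^-)$ at $(u_s,v_s)$,
where $\gamma(z)=g_1(p_z)$ is arbitrary. All window weights are positive, so as
$m\to\infty$ the fit in each window converges to the fit under this constraint. The
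auxiliary points add nothing to the norm of the response, and their residuals can only
increase the norm of the residual. The claim follows.
\end{proof}

Applied to translation invariant models, Theorem~\ref{thm:univ} yields the last condition.

\begin{prop}\label{prop:fourier}
Under (A.1), $\Lambda_0(K)<\infty$ implies (c).
\end{prop}

Positivity and membership in the Wiener algebra also occur together in the theorem of
Baxter (1961) on orthogonal polynomials on the circle. Here the window plays the role of
his weight function.

\subsection{Local additive estimator based on the rectangular window}\label{sec:rect}

For the original window the increase in bias has an exact order, and it does not require a
rough regression function.

\begin{prop}\label{prop:rect}
Let $K$ be the indicator of $[-1,1]^d$. For every design and every $r$,
\[
\ASB[\hat r_{ladd}]\le C\,\frac wh\,\ASB[\hat r_{add}].
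\]
If $5h\le w\le1/2$, there is a design on which $r(x)=x_1x_2$ gives
\[
\ASB[\hat r_{add}]\le4w^4,\qquad \ASB[\hat r_{ladd}]\ge c\,w^5/h .
\]
Moreover, statement (ii) of Theorem~\ref{thm:main} fails for every sequence satisfying
(A.3).
\end{prop}

The lower bound is not caused by the use of splines. All coordinates of the design lie in
$h\Z$. Consider local constant smooth backfitting in each window, with a kernel whose
scaled support lies in $(-h/2,h/2)$. Its criterion is the least squares criterion for the
kernel averages of the components, plus their variances under the kernel. The supports
around distinct coordinate values are disjoint, so the minimizer is constant on each of
them and has the same fitted values as (\ref{e:def}). Our positive results are proved for
least squares fits only.

\subsection{Data-adaptive parameter selection}

Park and Seifert (2010) study the choice of $(h,w)$ by
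\[
\mathrm{AIC}_T=\frac{\|(I-H)\mathbf Y\|^2}{n\sigma^2}-1+\frac2n\tr(H).
\]
They control its fluctuations through entrywise bounds on $H$, which depend on the design
density. Stability can replace these bounds.

\begin{prop}\label{prop:aic}
Let $K$ be stable and fix any design. Suppose that the errors
$\varepsilon_i=Y_i-r(X_i)$ have variance $\sigma^2>0$ and fourth moments at most
$\kappa\sigma^4$. Then $T=\sigma^2(\mathrm{AIC}_T+1)-\|\varepsilon\|^2/n$ satisfies
\[
E[T]=\MASE,\qquad \operatorname{Var}[T]\le C(1+\kappa)\,\frac{\sigma^2}{n}\,\MASE .
\]
\end{prop}

The term $\|\varepsilon\|^2/n$ does not depend on $(h,w)$. By Chebyshev's inequality, $T$
estimates $\MASE$ with uniformly small relative error over any set of candidates for which
$\sum\sigma^2/(n\,\MASE)\to0$, a condition of the type used by Li (1987).

\section{Examples}\label{sec:ex}

\subsection{Common windows}

Table~\ref{tab:win} lists the consequences of Theorem~\ref{thm:main} and
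Proposition~\ref{prop:rect}. The exponential and Student windows are continuous,
integrable and positive definite, so they satisfy (c).

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Window & Stable for & Obstruction\\ \hline\hline
Rectangular, Epanechnikov, tricube & no $d$ & (a)\\
Gaussian & no $d$ & (b)\\
$e^{-|u|}$ and $\prod_je^{-|u_j|}$ & all $d$ & \\
$(1+|u|^2)^{-p}$, $p>d/2$ & all $d$ & \\
$(1-\epsilon)\prod_j(1-u_j^2)_++\epsilon e^{-|u|}$ & all $d$ & \\
$(1-\epsilon)(1-|u|^2)_+^\alpha+\epsilon e^{-|u|}$ & $d<2\alpha+1$ & (c)\\ \hline
\end{tabular}
\caption{Dimensions $d\ge2$ in which a window is stable, or equivalently gives a
universally consistent estimator. Here $0<\epsilon<1$ and $\alpha>0$.}
\label{tab:win}
\end{table}

The last two rows show the effect of adding a small exponential tail to a compactly
supported window. This restores (a) and (b). The product Epanechnikov kernel has an
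integrable transform, so the repair works in every dimension. The transform of
$(1-|u|^2)_+^\alpha$ is a multiple of $|\xi|^{-d/2-\alpha}J_{d/2+\alpha}(|\xi|)$, which is
integrable exactly when $\alpha>(d-1)/2$. The repaired spherical Epanechnikov, biweight and
triweight windows therefore give universal consistency up to dimensions $2$, $4$ and $6$,
respectively, and in no higher dimension.

\subsection{A regular grid}

The designs used in our lower bounds are deliberately unfavorable, but a moderate increase
in bias occurs even on a grid. Let $d=2$, take a full grid of knots with even numbers of
rows and columns, and let $r(x)=\cos(\pi x_1/h)\cos(\pi x_2/h)$. The global additive fit is
zero. With the rectangular window and $w=h$, the expected local fit at an interior point
is the row mean plus the column mean minus the grand mean of a $3\times3$ table. This
equals $-7r(x)/9$, so the bias is $16/9$ times that of the additive estimator.

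\section*{Appendix}

\begin{lem}\label{lem:trace}
Let $0\le K\le K(0)=1$, with $K\ge1/2$ near the origin. For every design,
$0\le H_{ii}\le1$ and
\[
\tr(H'H)\le\tr(H)\le C/(w^{d-1}h).
\]
If $K$ is bounded by an integrable nonincreasing function of $|u|$, then also
$\|H\|^2\le Cw/h$.
\end{lem}

\begin{proof}
Put $K_{il}=K((X_l-X_i)/w)$. For the weights $K_{il}$, evaluation at $X_i$ is represented
by some $k_i\in V_h$. Then $H_{il}=K_{il}k_i(X_l)$ and
\[
H_{ii}=\sum_lK_{il}k_i(X_l)^2=\sup_{g\in V_h}\frac{g(X_i)^2}{\sum_lK_{il}g(X_l)^2}\le1,
\]
with $0/0=0$. It follows that $\sum_lH_{il}^2\le H_{ii}$ and, by the Cauchy--Schwarz
inequality,
\begin{equation}\label{e:cs}
(Hy)_i^2\le H_{ii}\sum_lK_{il}y_l^2 .
\end{equation}
Choose $\delta\le1$ with $K\ge1/2$ on $[-\delta,\delta]^d$, and partition the cube by a
grid into at most $Cw^{-d}$ cells of side $\delta w$. By the supremum formula, $H_{ii}$ is
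at most twice the leverage of $X_i$ in the unweighted fit to its own cell. The leverages
in a cell sum to at most the dimension of $V_h$ on that cell, which is at most $Cw/h$.
This bounds $\tr(H)$. Under the last assumption, the suprema of $K((X_l-\cdot)/w)$ over
the cells have a sum bounded uniformly in $l$. Summing (\ref{e:cs}) cell by cell gives
$\|Hy\|^2\le C(w/h)\|y\|^2$.
\end{proof}

For polynomials of fixed degree the same proof gives $\|H\|\le C$, as stated in the
Introduction.

\begin{lem}\label{lem:incons}
If $\Lambda_0(K)=\infty$ and (A.3) holds, there is a distribution with $Y=r(X)$, $EY^2=1$
and $\limsup_nE[\MASE]=\infty$.
\end{lem}

\begin{proof}
For each $k\ge1$ choose a configuration with probability masses $\mu_k$, and a response
$y_k$ of norm one whose residual has squared norm at least $4^k$. Let
$I_k=[4^{-k},2\cdot4^{-k}]$. If $n_k$ is large, a translate of the configuration shrunk by
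$w_{n_k}$ fits into $I_k^d$. We may also require that the distinct values of each of its
coordinates be more than $2h_{n_k}$ away from each other and from all $I_l$, $l\ne k$.
Give this copy the masses $2^{-k}\mu_k$ and put $r=y_k$ on it. Together the copies define
a distribution with $EY^2=1$.

At sample size $n_k$ the model is the direct sum of all additive functions on the $k$th
copy and a space of functions on the other copies. The residuals on the $k$th copy are
therefore those of its configuration, with the observed frequencies as masses. The law of
these frequencies depends only on $n_k$ and $2^{-k}\mu_k$. By the law of large numbers and
continuity in the masses, we can take $n_k$ so large that, with probability at least
$1/2$, the copy contributes at least $2^{-k}4^k/2$ to the average squared error. Then
$E[\MASE]\ge2^{k-2}$ at $n=n_k$.
\end{proof}

The next lemma uses the classical description of additive functions by closed paths
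(Diliberto and Straus 1951) and the electrical reading of two-way layouts (Tjur 1991).
Consider a finite set of points $(u,v)\in\R\times\R^{d-1}$ in which distinct values of $v$
have distinct first entries. Its additive functions are all sums $g_1(u)+g_2(v)$. Regard
each point as an edge of a bipartite graph, joining its value of $u$ to its value of $v$.

\begin{lem}\label{lem:cycle}
Suppose that the graph consists of paths $\pi_0,\dots,\pi_N$ that have the same two end
vertices and are otherwise disjoint. Let $c_k$ be the vector of alternating signs on the
cycle $\pi_0\cup\pi_k$, with the same signs on $\pi_0$ for all $k$. Fit an additive
function to $y$ with weights $\omega\ge0$, and put $R_k=\sum_{z\in\pi_k}1/\omega(z)$.
Assume $R_0<\infty$. If $k\ge1$ and $R_k<\infty$, the residual at $z\in\pi_k$ is
$\pm\alpha_k/\omega(z)$, where
\[
R_0\sum_{l=1}^N\alpha_l+R_k\alpha_k=c_k'y,
\]
and $\alpha_l=0$ whenever $R_l=\infty$.
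\end{lem}

\begin{proof}
The vectors that annihilate all additive functions are those with sum zero at every
vertex, and $c_1,\dots,c_N$ form a basis for them. By the normal equations, the residual
$e$ satisfies $\omega e=\sum_l\alpha_lc_l$. A zero weight on $\pi_l$ forces $\alpha_l=0$.
Since $y-e$ is additive, $c_k'e=c_k'y$, which is the displayed equation.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:tail}}
Suppose that (a) or (b) fails, and fix $N$. We shall choose points $t_i,x_i^+,x_i^-$,
$i=1,\dots,N$, which together with the origin have distinct first coordinates and distinct
second coordinates. Write $[x,z]$ for the point that takes its first coordinate from $x$
and the others from $z$. Let $\pi_0$ consist of the origin, and let $\pi_i$ be the path
\[
[0,t_i],\quad t_i,\quad[t_i,x_i^+],\quad x_i^+,\quad[x_i^+,x_i^-],\quad x_i^-,\quad
[x_i^-,0].
\]
We require that $K(t_i)>1/2$, that $K(z-t_i)>0$ for all $z\in\pi_i$, and that
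\begin{equation}\label{e:switch}
\min_{\pm}\frac{K(x_k^\pm-t_i)}{K(x_k^\pm-t_k)}<\frac1N\qquad(k\ne i).
\end{equation}

If $K$ has a zero, then by (A.1) there is a smallest $R>0$ with $K(R\one)=0$, where
$\one=(1,\dots,1)$. Moreover $K>0$ on $(-R,R)^d$. For small $\eta$ take $t_i=i\eta\one$ and
$x_i^\pm=t_i\pm(R-\eta/2)\one$. Then $\pi_i\subset t_i+(-R,R)^d$. The numerator in
(\ref{e:switch}) vanishes for the sign of $k-i$, so all requirements are met.

Suppose next that $K>0$ and (b) fails. Choose $\eta$ with $K(N\eta\one)>1/2$. There are a
point $x$ with nonnegative coordinates and a coordinate vector $\mathbf e$ such that
$K(x+\eta\mathbf e)<K(x)/N$. Otherwise iteration and monotonicity would give
$K(v)\ge N^{-d\lceil1/\eta\rceil}K(u)$ whenever $|u-v|\le1$, which is (b). Take
$t_i=i\eta\mathbf e$ and $x_i^\pm=t_i\pm x$. For the sign of $k-i$, the ratio in
(\ref{e:switch}) is $K(x+|k-i|\eta\mathbf e)/K(x)<1/N$. All inequalities are strict, so
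they survive a small perturbation that makes the coordinates distinct.

Give the origin mass one and response one. Give each $z\in\pi_i$ mass $1/K(z-t_i)$ and
response zero. In the window at $t_i$ we have $R_0\le2$ and $R_i=7$, while
(\ref{e:switch}) gives $1/R_k\le1/N$ for all other $k\ge1$. By Lemma~\ref{lem:cycle}, the
residual at $t_i$ has absolute value
\[
\Big(R_i+R_0+R_iR_0\sum_{k\ne0,i}R_k^{-1}\Big)^{-1}\ge\frac1{23}.
\]
Each $t_i$ has mass one and the response has norm one. Hence
$\Lambda_0(K)\ge\sqrt N/23$ for every $N$. \hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:fourier}}
Write $\Lambda_0=\Lambda_0(K)<\infty$. By Proposition~\ref{prop:tail}, (a) and (b) hold.
Thus Theorem~\ref{thm:univ} applies, and integrability of $K$ gives
\begin{equation}\label{e:sum}
\sum_{m\in\Z^d}\ \sup_{m+[0,1]^d}K<\infty .
\end{equation}
For a large integer $N$, consider the finite group $G=(N^{-1}\Z/N\Z)^d$ and the positive,
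even, nonconstant function $K_N(x)=\sum_{m\in\Z^d}K(x+Nm)$ on it.

\emph{Step 1: reduction to $G$.} Place $J$ observations at each point of $G$, and let
$V\ne\{0\}$ be a space of functions from $G$ to $\R^J$. We claim that local fitting from
$V$ with weights $K_N(x-t)$ satisfies $\|I-H\|\le\Lambda_0$. Extend the model and the
response periodically to the points of $N^{-1}\Z^d$ in a cube made of $M^d$ periods, and
apply Theorem~\ref{thm:univ}. In the window at $t$, the total weight of a residue class
$x$ tends to $K_N(x-t)$ as the distance from $t$ to the boundary grows. The residuals at
$t$ then tend to those on $G$. The proportion of points within any fixed distance of the
boundary tends to zero as $M\to\infty$, which proves the claim.

\emph{Step 2: choice of the model.} For functions on $G$ write
$\hat f(\xi)=|G|^{-1}\sum_xf(x)e^{-i\xi\cdot x}$. Real even functions have real even
transforms. Let
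\[
S=\frac{1-K_N}{1+K_N},\qquad \hat\phi=|\hat S|,\qquad
E_1=\frac1{1+K_N},\qquad E_2=\frac{\phi}{1+K_N}.
\]
These functions are real and even. Apply $4ab=(a+b)^2-(a-b)^2$ to $a=\hat E_j(\xi)$ and
$b=\widehat{K_NE_j}(\xi)$. For $\xi\ne0$ we obtain
\[
4\sum_{j=1}^2\hat E_j(\xi)\,\widehat{K_NE_j}(\xi)
=-\hat S(\xi)^2+\hat\phi(\xi)^2-\widehat{S\phi}(\xi)^2=-\widehat{S\phi}(\xi)^2\le0 .
\]
For each pair $\pm\xi\ne0$ introduce a further function $E_j(x)=c_\xi\cos(\xi\cdot x)$.
The product $\hat E_j\,\widehat{K_NE_j}$ vanishes outside $\pm\xi$. At $\pm\xi$ it is a
positive multiple of $c_\xi^2$, by evenness and Parseval's identity. We can therefore
choose the $c_\xi$ so that the vector function $\mathcal E=(E_1,\dots,E_J)$ satisfies
\begin{equation}\label{e:orth}
\hat{\mathcal E}(\xi)\cdot\widehat{K_N\mathcal E}(\xi)=0\qquad(\xi\ne0).
\end{equation}

Take as response the constant vector $y=\hat{\mathcal E}(0)$, and let $V$ be spanned by
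the translates of $\mathcal E-y$. By (\ref{e:orth}) and Parseval's identity,
$K_N\mathcal E$ and its translates are orthogonal to $V$. Hence the fit in the window at
$t$ is $y-\mathcal E(\cdot-t)$, and the residual at the center is always $\mathcal E(0)$.
Step 1 gives $|\mathcal E(0)|\le\Lambda_0|y|$. The cosines have mean zero, so
\[
|y|^2\le1+|G|^{-1}\sum_x\phi(x)^2=1+|G|^{-1}\sum_xS(x)^2\le2 .
\]
Since $\phi(0)=\sum_\xi|\hat S(\xi)|$, the second component of $\mathcal E(0)$ yields
\begin{equation}\label{e:S}
\sum_\xi|\hat S(\xi)|\le\sqrt2\,\{1+K_N(0)\}\,\Lambda_0\le C,
\end{equation}
uniformly in $N$.

\emph{Step 3: passage to $\R^d$.} Put $F=K/(1+K)$ and $F_N=K_N/(1+K_N)=(1-S)/2$. By
(\ref{e:S}), $\sum_\xi|\hat F_N(\xi)|\le C$, where $\xi$ runs over $(2\pi/N)\Z^d$ modulo
$2\pi N$. Represent $G$ in $[-N/2,N/2)^d$. There $|F_N-F|\le K_N-K$, so (\ref{e:sum})
gives $N^{-d}\sum_x|F_N(x)-F(x)|\to0$. Convergence of Riemann sums, again with
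(\ref{e:sum}), shows that
\[
N^d\hat F_N(\xi)-\int F(x)e^{-i\xi\cdot x}dx\longrightarrow0
\]
uniformly over bounded sets of frequencies. The integral of $|\hat F|$ over any cube is
therefore at most $(2\pi)^dC$, and $F\in A$. Finally $K=F/(1-F)$ and $0\le F\le1/2$. The
Wiener--L\'evy theorem gives $K\in A$, which is (c). \hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:rect}}
The upper bound follows from Lemma~\ref{lem:trace}. For the design, set all coordinates
after the second to zero and measure the first two in units of $h$. Put
\[
m=\lfloor w/h\rfloor,\qquad N=\lfloor m/5\rfloor,\qquad L=\lfloor\sqrt N\rfloor,\qquad
a_k=(-1)^k(2N+k).
\]
Let $\pi_0$ be the spiral
\[
(a_0,a_0),\ (a_0,a_1),\ (a_1,a_1),\ \dots,\ (a_{L-1},a_L),\ (a_L,a_L),
\]
with each of its $2L+1$ points repeated $2L+1$ times. For $i=1,\dots,N$ let $\pi_i$
consist of one observation at each of
\[
(a_L,m-i),\quad(m+i,m-i),\quad(m+i,-i),\quad t_i=(i,-i),\quad(i,a_0).
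\]
Since $2N\le|a_k|\le3N$ and $m\ge5N$, these paths meet only at their end vertices. All
coordinates are knots, so $V_h$ contains every additive function on the design. The sample
size is $(2L+1)^2+5N\le14N$. In the original units all coordinates are at most $6w/5$ in
absolute value. Thus $|r|\le2w^2$ on the design, and $\ASB[\hat r_{add}]\le4w^4$.

The window at $t_i$ contains $\pi_0$ and $\pi_i$. For $k\ne i$ it misses the point
$(m+k,m-k)$, whose offset from $t_i$ is $(m+k-i,m-k+i)$. In Lemma~\ref{lem:cycle} we
therefore have $R_0=1$, $R_i=5$ and $R_k=\infty$ for all other $k$. The bias at $t_i$ has
absolute value $|c_i'r|/6$. With the sign $-$ at $(a_0,a_0)$,
\[
\frac{c_i'r}{h^2}=\sum_{k=1}^La_k(a_{k-1}-a_k)+\{a_L(m-i)-m^2\}+(i^2-im)+(2Ni-4N^2).
\]
Each term of the sum is at most $-8N^2$, and the three remaining terms are nonpositive.
As $L^2\ge N/4$ and $N\ge w/(10h)$, the points $t_i$ alone give
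\[
\ASB[\hat r_{ladd}]\ge\frac1{14}\Big(\frac{8LN^2h^2}{6}\Big)^2\ge c\,\frac{w^5}{h}.
\]
After rescaling by $1/w$ these designs are configurations, so $\Lambda_0(K)=\infty$. The
last assertion follows from Lemma~\ref{lem:incons}, whose proof does not use continuity of
$K$. \hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:aic}}
With the symmetric matrix $B=H'H-H-H'$,
\[
nT=\|(I-H)\mathbf r\|^2+2\varepsilon'(I-H)'(I-H)\mathbf r+\varepsilon'B\varepsilon
+2\sigma^2\tr(H).
\]
Its mean is $\|(I-H)\mathbf r\|^2+\sigma^2\tr(H'H)=n\,\MASE$. The linear term has variance
at most $4\sigma^2\Lambda(K)^2\|(I-H)\mathbf r\|^2$. The quadratic term has variance at
most $(2+\kappa)\sigma^4\tr(B^2)$. Since $B=-H'(I-H)-H$, we have
$\tr(B^2)\le\{1+\Lambda(K)\}^2\tr(H'H)$. The variance of $nT$ is at most twice the sum of
the two bounds, which proves the claim. \hfill$\Box$

\section*{References}
\begingroup\small
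\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baxter, G. (1961). A convergence equivalence related to polynomials orthogonal on the unit
circle. \emph{Trans. Amer. Math. Soc.} 99, 471--487.

Bochner, S. and Phillips, R. S. (1942). Absolutely convergent Fourier expansions for
non-commutative normed rings. \emph{Ann. Math.} 43, 409--418.

de Boor, C., H\"ollig, K. and Riemenschneider, S. (1993). \emph{Box Splines}. Springer.

Cornillon, P.-A., Hengartner, N. and Matzner-L{\o}ber, E. (2008). Recursive bias
estimation and $L_2$ boosting. arXiv:0801.4629.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in
nonparametric discrimination and regression function estimation. \emph{Ann. Statist.} 8,
231--239.

Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several
variables by the sum of functions of fewer variables. \emph{Pacific J. Math.} 1, 195--210.

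Hable, R. (2013). Universal consistency of localized versions of regularized kernel
methods. \emph{J. Mach. Learn. Res.} 14, 153--186.

Huang, L.-S. and Chen, J. (2008). Analysis of variance, coefficient of determination and
$F$-test for local polynomial regression. \emph{Ann. Statist.} 36, 2085--2109.

K\"ohler, H. (2023). $L_p$- and risk consistency of localized SVMs. arXiv:2305.09385.

Kohler, M. (2002). Universal consistency of local polynomial kernel regression estimates.
\emph{Ann. Inst. Statist. Math.} 54, 879--899.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized
cross-validation: discrete index set. \emph{Ann. Statist.} 15, 958--975.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of
a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.} 27,
1443--1490.

Park, J. and Seifert, B. (2010). Local additive estimation. \emph{J. R. Statist. Soc. B}
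72, 171--191. Cited here in the version arXiv:0806.0612.

Reiter, H. and Stegeman, J. D. (2000). \emph{Classical Harmonic Analysis and Locally
Compact Groups}, 2nd ed. Oxford University Press.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5,
595--620.

Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Ann.
Statist.} 13, 689--705.

Studer, M., Seifert, B. and Gasser, T. (2005). Nonparametric regression penalizing
deviations from additivity. \emph{Ann. Statist.} 33, 1295--1329.

Tjur, T. (1991). Block designs and electrical networks. \emph{Ann. Statist.} 19,
1010--1027.

Vovk, V. (2001). Competitive on-line statistics. \emph{Int. Statist. Rev.} 69, 213--248.

Zakai, A. and Ritov, Y. (2009). Consistency and localizability. \emph{J. Mach. Learn.
Res.} 10, 827--856.

\endgroup
\end{document}
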